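# Leave-One-Out Model Selection for Small Sample Regression under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension of a regression model is comparable to the sample size, known guarantees for risk estimation rely on a special input distribution, on stability of the fit, or on unlabeled data. We show that none of these is needed if the label has a bounded conditional density and the loss is truncated. For least squares, ridge and kernel ridge regression, and minimum norm interpolation, leave-one-out estimates the risk of the fitted function with mean square error $O(n^{-1/2}\ln n)$. This holds uniformly over input distributions, dimensions, kernels and penalties, and it is sharp up to the logarithm. In the worst case, plain leave-one-out can compare only about $\sqrt n$ models. For full rank least squares and the truncated quadratic loss, we give a leverage correction that selects asymptotically optimally among any $e^{o(n)}$ models, nested or not. No method does so for all families of $e^{\kappa n}$ models, for any $\kappa>0$.

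**Keywords:** model selection, leave-one-out, linear smoothers, distribution-free bounds

## 1. Introduction

Let $z_i=(x_i,y_i)$, $i\ge1$, be independent copies of a pair $z=(x,y)$ with $y$ real, and write $S_k=(z_1,\dots,z_k)$. A regression method turns the sample $S=S_n$ into a function $f_S$. We want to know the risk of this particular function,

$$R(f_S)=E\,[\ell(y-f_S(x))\mid S].$$

The leave-one-out estimate of the risk (Allen, 1974) is

$$R_{loo}=\frac1n\sum_{i=1}^n\ell(e_i),\qquad e_i=y_i-f_{S-z_i}(x_i).$$

Chapelle, Vapnik, and Bengio (2002) studied least squares with $d$ basis functions when $d/n$ is not small. They observed that the empirical covariance matrix can then be badly conditioned, and they derived a correction of the training error from its eigenvalues. Their derivation treats the residuals as independent of the design matrix, and their direct estimator requires unlabeled data (see also Kawakita & Takeuchi, 2017). They left open how to do without such data and how to treat large non-nested families. This article answers both questions for truncated losses, without the independence assumption.

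Existing guarantees for cross-validation restrict either the design or the fit. The optimality theorems of Li (1987) and Andrews (1991) require small leverages. Leeb (2008) treats exponentially many models of dimension proportional to $n$, but for Gaussian data.

The closest results are those of Patil, Wei, Rinaldo, and Tibshirani (2021) and Patil, Rinaldo, and Tibshirani (2022). They prove consistency for ridge and ridgeless regression when the features are linear images of vectors with independent coordinates. Misiakiewicz and Saeed (2024) treat generalized cross-validation for kernels whose eigenfunctions satisfy concentration conditions.

Another line of work starts from stability of the algorithm (Devroye & Wagner, 1979; Bousquet & Elisseeff, 2002; Steinberger & Leeb, 2023). For linear methods, stability is then verified through a strong penalty or a random matrix model. Feldman, Kale, Raman, Talwar, and Tewari (2026) give a recent general framework for estimating data-dependent probabilities such as the test error.

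We make no assumption on the inputs or the regression function, and no moment assumption. Our two hypotheses are:

**(N)** The conditional law of $y$ given $x$ has a density bounded by $D$.

**(L)** The loss $\ell(t)\in[0,1]$ is a nondecreasing function of $|t|$, and $\ell(t)=1$ for $|t|>B$.

Any target function observed with additive Gaussian noise satisfies (N). The main examples for (L) are the truncated quadratic loss $\min(t^2/B^2,1)$ and the indicator of $|t|>B$. Neither hypothesis can simply be dropped (Remark 3).

The main idea is that stability is needed only with respect to examples that were *well predicted*. An example with a huge residual may move the fit arbitrarily, and we never have to control it. For well predicted examples, label noise supplies the stability, however ill-conditioned the design is.

Section 2 treats a single model, Section 3 treats model selection, and Section 4 gives lower bounds. Throughout, $C$ and $c$ are positive absolute constants, and all maps are assumed measurable.

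## 2. Risk of a linear smoother

We call a method a *self-consistent linear smoother* if it is defined for all sample sizes, ignores the order of the examples, and has two properties:

1. $f_S(x)=\sum_i w_i(x)y_i$, where the weights depend only on $x$ and the training inputs.
2. Adding the example $(x,f_S(x))$ to $S$ leaves the fitted function unchanged.

The second property is the one behind the leave-one-out lemma of Craven and Wahba (1979). Both hold for the minimizer of

$$\sum_i\big(y_i-\langle\theta,\varphi(x_i)\rangle\big)^2+\lambda\|\theta\|^2,$$

where $\varphi$ is any map into a Hilbert space and $\lambda\ge0$. For $\lambda=0$ we take the minimizer of least norm. Indeed, the added example contributes a nonnegative term that vanishes at the old solution. The map $\varphi$ and the number $\lambda$ may depend on $n$. They are nonrandom and stay fixed when examples are added or deleted.

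The two properties give, for $z=(x,y)$,

$$f_{S+z}(x')=f_S(x')+w\cdot(y-f_S(x)),\tag{1}$$

where $w$ is the weight of $y$ in $f_{S+z}(x')$.

**Theorem 1.** *Under (N) and (L), every self-consistent linear smoother satisfies, for $n\ge4$,*

$$E\,\big(R_{loo}-R(f_S)\big)^2\le C(1+BD)\frac{\ln n}{\sqrt n}.\tag{2}$$

### 2.1. Derivation of the bound

A *score* is a function $u(z;S)\in[0,1]$ that does not depend on the order of $S$. Its leave-one-out mean and its population mean are

$$U(S)=\frac1{|S|}\sum_{z_i\in S}u(z_i;S-z_i),\qquad V(S)=E_z\,u(z;S).$$

Write $U_k=U(S_k)$, $V_k=V(S_k)$ and $u_k=u(z_k;S_{k-1})$. We measure stability by

$$\gamma_k=E\,\big[u_k\,(|U_k-U_{k-1}|+|V_k-V_{k-1}|)\big].$$

Because of the factor $u_k$, examples with score zero do not count. This is the difference from the classical bound of Devroye and Wagner (1979). The proofs below compare different sample sizes, an idea also used by Campi and Garatti (2023) for compression schemes.

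**Lemma 1.** *For every score and every integer $1\le m<n$,*

$$E(U_n-V_n)^2\le\frac8{m^2}+10(1+\ln m)\max_{n-m<k\le n+m}\gamma_k.$$

**Proof:** Let $F$ be $\Lambda$-Lipschitz in each variable on $[0,1]^2$. Symmetry gives

$$E[U_kF(U_k,V_k)]=E[u_kF(U_k,V_k)].$$

Integration over $z_k$ gives

$$E[V_{k-1}F(U_{k-1},V_{k-1})]=E[u_kF(U_{k-1},V_{k-1})].$$

Hence

$$\big|E[U_kF(U_k,V_k)]-E[V_{k-1}F(U_{k-1},V_{k-1})]\big|\le\Lambda\gamma_k.\tag{3}$$

For $j\ge0$ put $g_j(s)=(1-s)^2s^j$. Let $F_j(a,b)=b\,g_j(a/b)$ if $a<b$, and $F_j(a,b)=0$ otherwise. Then

$$bF_0=(b-a)_+^2,\qquad aF_j=bF_{j+1},\qquad bF_m\le 4/m^2.$$

On $[0,1]$ we have $g_j\le1/(j+1)$ and $|g_j'|\le4/(j+1)$. The function $F_j$ is continuous. For $a<b$ its partial derivatives are $g_j'(s)$ and $g_j(s)-sg_j'(s)$, with $s=a/b$. So (3) applies to $F_j$ with $\Lambda=5/(j+1)$.

Set $A_j=E[V_{n+j}F_j(U_{n+j},V_{n+j})]$. Then (3) gives $A_j\le A_{j+1}+5\gamma_{n+j+1}/(j+1)$. Summing over $j<m$,

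$$E(V_n-U_n)_+^2=A_0\le 4/m^2+5(1+\ln m)\max_k\gamma_k.$$

For the other sign, set $A'_j=E[U_{n-j}F_j(V_{n-j},U_{n-j})]$. Now (3) gives $A'_j\le A'_{j+1}+5\gamma_{n-j}/(j+1)$. The same bound follows for $A'_0=E(U_n-V_n)_+^2$. $\square$

We use the noise through one known result (Rudelson & Vershynin, 2015, with the constant of Livshyts, Paouris, & Pivovarov, 2016). Let $Y$ have independent coordinates with densities at most $D$. Then its orthogonal projection on any subspace of dimension $m$ has density at most $(\sqrt2D)^m$. Consequently, for a matrix $W$ with $m$ linearly independent rows,

$$\text{the density of }WY\text{ is at most }(\sqrt2D)^m\det(WW^T)^{-1/2}.\tag{4}$$

By (N), this applies to the labels conditionally on all the inputs.

**Lemma 2.** *Under the hypotheses of Theorem 1, the score $u(z;S)=1-\ell(y-f_S(x))$ satisfies, for $k\ge3$,*

$$\gamma_k\le\frac1k+\frac{17BD}{\sqrt{k-1}}.$$

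**Proof:** Let $T$ be a sample, and let $a,b$ be two further examples. Denote by $e_a,e_b$ their residuals under $f_T$. Denote by $e_a'$ the residual of $a$ under $f_{T+b}$, and by $e_b'$ that of $b$ under $f_{T+a}$. By (1),

$$e_a'=e_a-\alpha e_b,\qquad e_b'=e_b-\beta e_a,\tag{5}$$

where $\alpha$ is the weight of $y_b$ in $f_{T+b}(x_a)$ and $\beta$ is the weight of $y_a$ in $f_{T+a}(x_b)$.

The residuals $e'_a,e'_b$ are linear forms in the labels. Let $N_a,N_b\ge1$ be their Euclidean norms. Given the inputs, (4) bounds their densities by $\sqrt2D/N_a$ and $\sqrt2D/N_b$. The training examples are exchangeable, so

$$E\,\frac{\alpha^2}{N_a^2}\le\frac1{|T|+1},\qquad E\,\frac{\beta^2}{N_b^2}\le\frac1{|T|+1}.\tag{6}$$

By (L), the function $1-\ell$ is an average of indicators of symmetric intervals with half-widths $t\le B$. Fix one such interval. Let $\mathcal D$ be the event that exactly one of $e_a,e'_a$ lies in it. It suffices to prove bounds that are uniform in $t$.

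*The population term.* Take $T=S_{k-1}$ and $b=z_k$, and let $a$ be a test example. If $u_k>0$ then $|e_b|\le B$. On $\mathcal D$, Eq. (5) then forces $\big||e'_a|-t\big|\le B|\alpha|$. Given the inputs, this has probability at most $4\sqrt2BD|\alpha|/N_a$. By (6),

$$E[u_k|V_k-V_{k-1}|]\le4\sqrt2BD/\sqrt k.$$

*The leave-one-out term.* We have

$$|U_k-U_{k-1}|\le\frac1k+\frac1k\sum_{j<k}|u(z_j;S_k-z_j)-u(z_j;S_{k-1}-z_j)|.$$

Take $a=z_j$ and $b=z_k$, and let $T$ consist of the other $k-2$ examples. Now $u_k>0$ implies $|e'_b|\le B$. Eq. (5) gives

$$e'_a=(1-\alpha\beta)e_a-\alpha e'_b.$$

Put $\Delta=B(|\alpha|+|\alpha\beta|)$ and suppose $|e'_b|\le B$. If $|e_a|\le t$, then $|e'_a|\le t+\Delta$. If $|e_a|\ge t$, then $|e_a'|\ge t-\Delta$. Thus on $\mathcal D$ we have $\big||e'_a|-t\big|\le\Delta$.

We may use the density of either $e'_a$ or $e'_b$. Given the inputs, the probability of $\mathcal D\cap\{|e'_b|\le B\}$ is therefore at most

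$$4\sqrt2BD\min\left(\frac{|\alpha|+|\alpha\beta|}{N_a},\frac1{N_b}\right)\le4\sqrt2BD\left(\frac{|\alpha|}{N_a}+\sqrt{\frac{|\alpha|}{N_a}\frac{|\beta|}{N_b}}\right).$$

Here we bounded the minimum of $|\alpha\beta|/N_a$ and $1/N_b$ by their geometric mean. By (6), the expectation is at most $8\sqrt2BD/\sqrt{k-1}$. Adding the two terms proves the lemma, since $12\sqrt2<17$. $\square$

For this score, $U_n=1-R_{loo}$ and $V_n=1-R(f_S)$. Lemma 1 with $m=\lfloor n/2\rfloor$ now proves Theorem 1.

### 2.2. Remarks

1. *The error distribution and prediction intervals.* Let $\hat G(t)$ be the fraction of the $|e_i|$ that are at most $t$, and let $G(t)=P(|y-f_S(x)|\le t\mid S)$. Both functions are monotone, and $G$ is $2D$-Lipschitz. Apply Theorem 1 to indicator losses at $J$ equally spaced points of $(0,B]$. With $\mu$ the right side of (2), this gives $E\sup_{t\le B}|\hat G-G|\le\sqrt{J\mu}+2BD/J$. Optimizing over $J$,

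   $$E\sup_{t\le B}|\hat G(t)-G(t)|\le C\left((1+BD)^2\frac{\ln n}{\sqrt n}\right)^{1/3}.$$

   The jackknife interval is $f_S(x)\pm\hat q$, where $\hat q$ is a quantile of $\hat G$. Whenever $\hat q\le B$, its coverage conditional on the training set is within this supremum of the nominal level. Barber, Candès, Ramdas, and Tibshirani (2021) observed that the jackknife can fail for least squares with $d$ close to $n$. For fixed $D$, an asymptotic failure therefore requires intervals of diverging width.

2. *The quadratic loss.* Consider a sequence of problems with $D$ bounded. Suppose that the squared test errors of $f_{S_{n-1}}$ and $f_{S_n}$ are uniformly integrable. Then $E|R_{loo}-R(f_S)|\to0$ also for the untruncated loss $t^2$. To see this, write $t^2=\min(t^2,B^2)+(t^2-B^2)_+$, apply Theorem 1 to the first part, and let $B\to\infty$ after $n\to\infty$.

3. *The hypotheses.* Without noise, take standard Gaussian inputs in $\mathbb R^n$ and $y=\langle\theta,x\rangle$. Minimum norm least squares has risk zero, but $R_{loo}\to1$ as $\|\theta\|\to\infty$. Without truncation, take one-dimensional least squares with pure noise labels, and move an input mass $n^{-2}$ far from the origin. The law of the sample changes by at most $1/n$ in total variation, while the quadratic risk becomes arbitrarily large. No estimator based on the sample alone can detect this.

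## 3. Application to model selection

We are now given $M\ge2$ models, fixed before seeing the data, with fitted functions $f_1,\dots,f_M$. The benchmark is $\min_jR(f_j)$, the risk of the best function fitted on the actual sample.

**Plain leave-one-out.** Let $\hat\jmath$ minimize $R_{loo}$ among $M$ self-consistent linear smoothers. The regret is at most twice the largest estimation error. Under (N) and (L), Theorem 1 therefore gives

$$E\big[R(f_{\hat\jmath})-\min_jR(f_j)\big]\le C\left((1+BD)\frac{M\ln n}{\sqrt n}\right)^{1/2}.$$

For fixed $BD$ this tends to zero when $M=o(\sqrt n/\ln n)$. Section 4 shows that the method can fail once $M\gg\sqrt n$. The reason is that examples with leverage close to one can all have small leave-one-out residuals by a single accident.

**Guarded leave-one-out.** For least squares there is a simple remedy. From here on, $\ell(t)=\min(t^2/B^2,1)$. Let $\varphi$ be any map into $\mathbb R^d$, and let $\Phi$ be the $n\times d$ design matrix. The leverages $h_i$ are the diagonal entries of the orthogonal projection on the column space of $\Phi$. Put $\chi(s)=\min(1,(s-1)_+)$, and for $0<\eta<1$ define

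$$R_\eta=\frac1n\sum_{i=1}^n\big[\chi_i\,\ell(e_i)+1-\chi_i\big],\qquad\chi_i=\chi\Big(\frac{1-h_i}{\eta}\Big).\tag{7}$$

An example with leverage above $1-\eta$ is thus charged the maximal loss. For all other examples, $e_i=(y_i-f_S(x_i))/(1-h_i)$. So (7) is computed from a single fit, and it uses neither $D$ nor unlabeled data.

**Theorem 2.** *Assume (N), and use the truncated quadratic loss. For every feature map into $\mathbb R^d$ and every $0<\eta<1$, least squares satisfies*

$$P\Big(\operatorname{rank}\Phi=d\ \text{ and }\ |R_\eta-R(f_S)|>C(1+BD)\sqrt\eta\Big)\le Ce^{-c\eta^4n}.$$

The proof is given in the Appendix.

**Corollary.** *In the setting of Theorem 2, take any $M$ least squares models. Discard those whose design matrix lacks full column rank, and suppose that at least one remains. Let $\hat\jmath$ minimize $R_\eta$ among the remaining ones. With probability at least $1-CMe^{-c\eta^4n}$,*

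$$R(f_{\hat\jmath})\le\min_jR(f_j)+C(1+BD)\sqrt\eta,$$

*where the minimum is over the remaining models. If $BD$ is bounded, $\ln M=o(n)$ and $\eta=(n^{-1}\ln M)^{1/5}$, then*

$$\frac{R(f_{\hat\jmath})}{\min_jR(f_j)}\longrightarrow1\tag{8}$$

*in probability, uniformly over the distributions satisfying (N) and over the families of models.*

**Proof:** The first claim follows from a union bound. For the second, note that $\eta\to0$ and $\eta^4n/\ln M\to\infty$. The denominator in (8) is bounded below, because (N) implies that any function errs by more than $1/(4D)$ with probability at least $1/2$. $\square$

The ratio (8) is the performance measure of Chapelle et al. (2002), here for the truncated loss. Their nested setting has $M\le n$.

**Remark: Relation to the eigenvalue penalty.** Let $K(x)=\varphi(x)^T(\Phi^T\Phi)^{-1}\varphi(x)$. The factor $1+n^{-1}\sum_i1/\lambda_i$ in the direct estimator of Chapelle et al. is the arithmetic mean of $1+K(x)$ over the input distribution. It can be dominated by regions that the sample has missed. Lemma 4 below shows that the *harmonic* mean is universal. For every design, with probability at least $1-6e^{-t}$, full rank implies

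$$\left|E_x\frac1{1+K(x)}-\Big(1-\frac dn\Big)\right|\le3\sqrt{t/n}.$$

In the proof of Theorem 2, this fact takes the place of a bound on the smallest eigenvalue.

## 4. Worst-case examples

In this section $B=1$ and the noise is standard Gaussian.

**Theorem 3.**

*(a) For all large $n$ there is a least squares problem with $E(R_{loo}-R(f_S))^2\ge c/\sqrt n$.*

*(b) If $M/\sqrt n\to\infty$, there are families of $M$ least squares models for which plain leave-one-out selects a function whose risk tends to $1$ in probability, although the best risk is below $0.52$.*

*(c) If $\ln M\ge\kappa n$ for a fixed $\kappa>0$, there are families of $M$ least squares models for which no selection rule achieves (8) uniformly, even when the input distribution is known.*

**Proof:** (a) Let $x$ be standard Gaussian in $\mathbb R^{n-1}$, let $\varphi(x)=x$, and let $y$ be pure noise. Write $Y$ for the label vector. Let $w$ be a unit normal to the column space of $\Phi$, with a random sign, and put $s=\langle w,Y\rangle$. Then $w$ is uniform on the sphere and independent of $Y$. Moreover $1-h_i=w_i^2$ and $e_i=s/w_i$.

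Represent $w$ as a normalized Gaussian vector. Chebyshev's inequality shows that, for a small absolute constant $\tau>0$,

$$\frac1n\sum_i\min\Big(\frac{\tau^2}{nw_i^2},1\Big)\le\frac14$$

with probability $1-O(1/n)$. For any $Y$ with $\|Y\|^2\le2n$, the conditional probability that $|s|\le\tau/\sqrt n$ is at least $c/\sqrt n$. Hence, for such $Y$ and large $n$,

$$P(R_{loo}\le1/4\mid Y)\ge c/\sqrt n.\tag{9}$$

Now write $\Phi=O\Sigma^{1/2}$. The Wishart matrix $\Sigma=\Phi^T\Phi$ is independent of $(O,Y)$, and $R_{loo}$ is a function of $(O,Y)$. The fitted coefficient is $\hat\theta=\Sigma^{-1/2}O^TY$. Given $(O,Y)$, the law of $\|\hat\theta\|^2$ is that of $(\|Y\|^2-s^2)/Z$, where $Z$ is chi-squared with two degrees of freedom.

On the event in (9) we have $|s|\le1$. If also $\|Y\|^2\ge n/2$, then $\|\hat\theta\|\to\infty$ in conditional probability. The test error is $N(0,1+\|\hat\theta\|^2)$, so the risk tends to $1$. Thus $|R_{loo}-R(f_S)|\ge1/2$ with probability at least $c/\sqrt n$.

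(b) Use $M-1$ independent blocks of features as in (a), together with the zero function. The risk of the zero function is $E\min(y^2,1)=0.516\ldots$, and its estimate converges to this value.

Given $Y$, the other estimates are independent. By (9), one of them is at most $1/4$ with probability tending to one. The selected block is a function of $Y$ and the matrices $O$ alone. The argument in (a) therefore shows that its risk tends to $1$.

(c) This is a standard application of Fano's inequality. Let $x$ be uniform on $\{-1,1\}^M$, and let model $j$ use the single feature $x^{(j)}$. Put $y=ax^{(J)}+\xi$, with $a^2=\kappa/2$ and $J$ uniform. The mutual information between $J$ and the sample is at most $na^2/2$. Every rule therefore misses $J$ with probability at least $3/4-o(1)$.

The function $H(t)=E\,\ell(\xi+t)$ is even, continuous, and strictly increasing in $|t|$. The risk of model $J$ tends to $H(0)$. Any other model, with fitted coefficient $\theta$, has risk

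$$\tfrac12\big(H(a-\theta)+H(a+\theta)\big)\ge\tfrac12\big(H(0)+H(a)\big)>H(0).\qquad\square$$

## 5. Conclusion

With a bounded label density and a truncated loss, the training sample suffices to estimate the risk of any self-consistent linear smoother, whatever the design. For full rank least squares, guarding against leverages close to one extends the range of reliable selection from about $\sqrt n$ models to any subexponential number.

Three questions remain open. A factor $\ln n$ separates Theorem 1 from Theorem 3(a). The powers of $\eta$ in Theorem 2 are not claimed to be optimal. Finally, we have proved the exponential bound only for unpenalized least squares, and we do not know whether an analogue holds for kernel interpolation.

## Appendix

We first prove an exponential counterpart of Lemma 1. Given a score $u$, call the addition of $z$ to $S$ *admissible* if $u(z;S)>0$.

**Lemma 3.** *Let $0<\tau<1$ and $0\le m<n$. Let $\mathcal N$ be a permutation invariant family of samples with $P(S_k\in\mathcal N)\le p$ for $|k-n|\le m$. Suppose that*

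$$V(S')\ge V(S)-\tau\quad\text{and}\quad U(S')\le U(S)+\tau\tag{10}$$

*whenever $S'$ arises from $S$ by at most $m$ successive admissible additions, one of the two samples has size $n$, and neither is in $\mathcal N$. Then*

$$P(|U_n-V_n|>3\tau)\le2e^{-\tau m}+2(m+1)p\,\tau^{-m}.$$

**Proof:** Use the convention $0/0=0$. Over any interval of indices,

$$E\prod_k\frac{u_k}{V_{k-1}}\le1,\qquad E\prod_k\frac{u_k}{U_k}\le1.\tag{11}$$

For the first inequality, integrate out the examples starting from the last. For the second, start from the smallest index $k$. All later factors are symmetric in $z_1,\dots,z_k$, and averaging $u_k$ over permutations of these examples gives $U_k$. So that factor can be removed, and we repeat.

Let $W_0$ be the indicator of $\{V_n-U_n>3\tau,\ S_n\notin\mathcal N\}$. Define

$$W_j=W_{j-1}\,\frac{u_{n+j}}{V_{n+j-1}}\,1\{S_{n+j}\notin\mathcal N\},$$

with $W_j=0$ if $W_{j-1}=0$. If $W_j>0$, then (10) gives $V_{n+i}\ge U_{n+i'}+\tau$ for all $0\le i,i'\le j$. In particular, the denominators are at least $\tau$.

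Without the last indicator, each step would preserve the expectation. Hence $EW_m\ge EW_0-mp\tau^{-m}$. On the other hand,

$$W_m\le(1-\tau)^m\prod_{k=n+1}^{n+m}\frac{u_k}{U_k},$$

so $EW_m\le e^{-\tau m}$ by (11). It follows that $P(V_n-U_n>3\tau)\le e^{-\tau m}+(m+1)p\tau^{-m}$.

For the other sign, start from the indicator of $\{U_n-V_n>3\tau,\ S_n\notin\mathcal N\}$ and put

$$W_j=W_{j-1}\,\frac{u_{n-j+1}}{U_{n-j+1}}\,1\{S_{n-j}\notin\mathcal N\}.$$

If $W_j>0$, then $U_{n-i}\ge V_{n-i'}+\tau$ for $0\le i,i'\le j$. Since $W_{j-1}$ is symmetric in $z_1,\dots,z_{n-j+1}$, each step again preserves the expectation apart from the indicator. Finally, $W_m\le(1-\tau)^m\prod_{k=n-m+1}^nu_k/V_{k-1}$ almost surely. We conclude as before, using the first inequality in (11). $\square$

We now turn to least squares, using the minimum norm solution when the rank is deficient. Write $\theta(x)=\langle\theta,\varphi(x)\rangle$ and $\|\theta\|_S^2=\sum_{z_i\in S}\theta(x_i)^2$. Define

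$$K(x;S)=\sup_{\|\theta\|_S\le1}\theta(x)^2\in[0,\infty],\qquad\omega(x;S)=\frac1{1+K(x;S)},\qquad\rho(S)=E_x\,\omega(x;S).$$

Both $\omega$ and $\rho$ are nondecreasing as $S$ grows. We use three standard identities, in which RSS denotes the residual sum of squares:

- $\omega(x_i;S-z_i)=1-h_i$, and these numbers sum to $|S|-\operatorname{rank}\Phi$.
- The training residual of $z_i$ is $r_i=(1-h_i)e_i$.
- $\mathrm{RSS}(S+z)=\mathrm{RSS}(S)+\omega(x;S)\,(y-f_S(x))^2$.

**Lemma 4.** *Let $\Phi_k$ be the design matrix of $S_k$. For every input distribution and $0<a<1$,*

$$P\big(|\rho(S_k)-(1-\operatorname{rank}\Phi_k/k)|>3a\big)\le6e^{-a^2k}.$$

*Moreover, if $0\le k'-k\le ak'$, then*

$$P\big(\rho(S_{k'})-\rho(S_k)>7a\big)\le12e^{-a^2k}.\tag{12}$$

**Proof:** Take the score $u=\omega$. Then $V=\rho$ is nondecreasing, and $U(S)=1-\operatorname{rank}\Phi/|S|$. Adding at most $m$ examples gives $U(S')\le U(S)+m/|S'|$. Apply Lemma 3 at sample size $k$, with $\tau=a$, $m=\lfloor ak\rfloor$ and $\mathcal N$ empty. This proves the first claim. For (12), use that claim at $k$ and at $k'$, together with $U_{k'}\le U_k+a$. $\square$

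**Proof of Theorem 2:** Rescale the labels so that $B=1$. The density bound becomes $BD$, which we again call $D$. Put

$$\varepsilon=(1+D)\sqrt\eta,\qquad m=\lfloor\eta^2\varepsilon^3n/100\rfloor,\qquad q=\lfloor\eta\varepsilon n/2\rfloor.$$

We may assume that $\varepsilon<1/32$ and that $\eta^4n$ exceeds a large constant, since otherwise the claim is trivial. Then $m\ge\eta^2\varepsilon^3n/200$ and $q\ge\eta\varepsilon n/4$.

With $v(t)=(1-t^2)_+$, use the score

$$u(z;S)=\chi(\omega(x;S)/\eta)\;v(y-f_S(x)).$$

Thus $U_n=1-R_\eta$.

*Step 1: functions that are small on the sample.* Let $\mathcal N$ consist of the samples $S$ for which some $\theta$ satisfies

$$\|\theta\|_S^2\le m\quad\text{and}\quad E_x\big[\min(1,|\theta(x)|)\,1\{\omega(x;S)>\eta\}\big]>16\varepsilon.$$

We claim that, for $|k-n|\le m$,

$$P(S_k\in\mathcal N)\le p:=13e^{-\eta^2\varepsilon^2n/4}.\tag{13}$$

Let $T=S_{k-q}$ and $\mathcal X=\{x:\omega(x;T)>\eta/2\}$. Apply (12) with $a=\eta\varepsilon$. Except with probability $12e^{-\eta^2\varepsilon^2n/4}$, we have $\rho(S_k)-\rho(T)\le7\eta\varepsilon$. Markov's inequality then gives

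$$P_x\big(\omega(x;S_k)>\eta,\ x\notin\mathcal X\big)\le14\varepsilon.$$

Condition on $T$. On $\mathcal X$ we can write $\theta(x)=\langle b,\psi(x)\rangle$, where $\|b\|=\|\theta\|_T$ and $\|\psi(x)\|^2=K(x;T)\le2/\eta$. Consider the functions $\min(1,|\theta|)1_{\mathcal X}$ with $\|\theta\|_T^2\le m$. By contraction, their Rademacher complexity on the last $q$ examples is at most $\sqrt{2m/(\eta q)}$.

Now use symmetrization and the bounded differences inequality (see Bartlett & Mendelson, 2002). Except with probability $e^{-2\varepsilon^2q}$, the mean of every such function exceeds its average over these $q$ examples by at most $2\sqrt{2m/(\eta q)}+\varepsilon$. If $\|\theta\|_{S_k}^2\le m$, that average is at most $\sqrt{m/q}$.

Since $m/(\eta q)\le\varepsilon^2/25$, the mean is at most $2\varepsilon$. Adding the $14\varepsilon$ above, and using $\eta\le\varepsilon$ to combine the failure probabilities, proves (13).

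*Step 2: admissible additions.* Let $S$ and $S'$ be as in Lemma 3. Each added example had residual less than $1$ in absolute value when it was added, so $\mathrm{RSS}(S')\le\mathrm{RSS}(S)+m$. By Pythagoras, $\delta=f_{S'}-f_S$ satisfies

$$\|\delta\|_S^2\le\mathrm{RSS}(S')-\mathrm{RSS}(S)\le m.\tag{14}$$

Since $\omega$ is monotone and $v$ is $2$-Lipschitz,

$$u(z;S')\ge u(z;S)-2\min(1,|\delta(x)|)\,1\{\omega(x;S)>\eta\}.$$

As $S\notin\mathcal N$, this gives $V(S')\ge V(S)-32\varepsilon$.

The leave-one-out score of a training example is $\chi(\omega_i/\eta)\,v(r_i/\omega_i)$, with $\omega_i=1-h_i$. It is zero for $\omega_i\le\eta$, and it is $3/\eta$-Lipschitz in each of $\omega_i$ and $r_i$.

Consider the examples of $S$ as we pass to $S'$. Their $\omega_i$ increase by a total of at most $m$. By (14), their residuals $r_i$ change by a vector of squared norm at most $m$. Since $|S|\ge n/2$,

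$$U(S')-U(S)\le\frac3\eta\left(\frac{2m}n+\sqrt{\frac{2m}n}\right)+\frac{2m}n\le\varepsilon.$$

So (10) holds with $\tau=32\varepsilon$. We also have $(m+1)\tau^{-m}\le e^{m/\varepsilon}\le e^{\eta^2\varepsilon^2n/100}$. Lemma 3 and (13) yield

$$P(|U_n-V_n|>96\varepsilon)\le Ce^{-c\eta^2\varepsilon^4n}\le Ce^{-c\eta^4n}.\tag{15}$$

*Step 3: the cost of the guard.* Define

$$\Gamma=1\{\operatorname{rank}\Phi=d\}\;P_z\big(|y-f_{S_n}(x)|\le1,\ \omega(x;S_n)\le2\eta\big).$$

When $\Phi$ has full rank,

$$0\le1-R(f_{S_n})-V_n\le\Gamma.\tag{16}$$

We bound $E\,\Gamma^m$ by using $z_{n+1},\dots,z_{n+m}$ as test examples. Condition on all the inputs, with $\Phi$ of full rank. The vector of the $m$ test errors of $f_{S_n}$ is $WY$, where $Y$ holds all $n+m$ labels. If $\Psi$ is the design matrix of the test inputs, then

$$WW^T=I+\Psi(\Phi^T\Phi)^{-1}\Psi^T.$$

The matrix determinant lemma gives

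$$\det(WW^T)=\frac{\det(\Phi^T\Phi+\Psi^T\Psi)}{\det(\Phi^T\Phi)}=\prod_{j=1}^m\frac1{\omega(x_{n+j};S_{n+j-1})}.$$

By (4), all $m$ errors lie in $[-1,1]$ with conditional probability at most $\prod_j2\sqrt2D\,\omega(x_{n+j};S_{n+j-1})^{1/2}$.

By (12) and monotonicity, $\rho(S_{n+j})-\rho(S_n)\le7\eta$ for all $j\le m$, except with probability $12e^{-\eta^2n}$. This event depends only on the inputs. Hence $E\,\Gamma^m\le12e^{-\eta^2n}+E\prod_jZ_j$, where

$$Z_j=2\sqrt2D\,\omega(x_{n+j};S_{n+j-1})^{1/2}\;1\{\omega(x_{n+j};S_n)\le2\eta\}\;1\{\rho(S_{n+j-1})-\rho(S_n)\le7\eta\}.$$

Jensen's inequality and the monotonicity of $\omega$ give

$$E[Z_j\mid S_{n+j-1}]\le2\sqrt2D\sqrt{2\eta+7\eta}\le9\varepsilon.$$

Therefore $E\,\Gamma^m\le12e^{-\eta^2n}+(9\varepsilon)^m$. By Markov's inequality,

$$P(\Gamma>25\varepsilon)\le12e^{-\eta^2n+m/\varepsilon}+e^{-m}\le Ce^{-c\eta^4n}.$$

Combine this with (15) and (16). Except with probability $Ce^{-c\eta^4n}$, full rank implies $|R_\eta-R(f_S)|\le121\varepsilon$. $\square$

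## References

Allen, D. M. (1974). The relationship between variable selection and data augmentation and a method for prediction. *Technometrics, 16*.

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *Journal of Econometrics, 47*.

Barber, R. F., Candès, E. J., Ramdas, A., & Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics, 49*.

Bartlett, P. L., & Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research, 3*.

Bousquet, O., & Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research, 2*.

Campi, M. C., & Garatti, S. (2023). Compression, generalization and learning. *Journal of Machine Learning Research, 24*.

Chapelle, O., Vapnik, V., & Bengio, Y. (2002). Model selection for small sample regression. *Machine Learning, 48*, 9–23.

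Craven, P., & Wahba, G. (1979). Smoothing noisy data with spline functions. *Numerische Mathematik, 31*.

Devroye, L., & Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory, 25*.

Feldman, V., Kale, S., Raman, V., Talwar, K., & Tewari, A. (2026). A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.

Kawakita, M., & Takeuchi, J. (2017). A note on model selection for small sample regression. *Machine Learning, 106*.

Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli, 14*.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Annals of Statistics, 15*.

Livshyts, G., Paouris, G., & Pivovarov, P. (2016). On sharp bounds for marginal densities of product measures. *Israel Journal of Mathematics, 216*.

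Misiakiewicz, T., & Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

Patil, P., Rinaldo, A., & Tibshirani, R. J. (2022). Estimating functionals of the out-of-sample error distribution in high-dimensional ridge regression. In *AISTATS*.

Patil, P., Wei, Y., Rinaldo, A., & Tibshirani, R. J. (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. In *AISTATS*.

Rudelson, M., & Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices, 2015*.

Steinberger, L., & Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Annals of Statistics, 51*.
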